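# A One-Step Proof of Policy Gradient Convergence under Bias and Variance

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A policy gradient computed from a learned model is biased and noisy. Zhang, Wang and Zhao [17, Theorem 1] bound the optimality gap of projected policy gradient on a finite MDP by the accumulated bias and variance. They derive their model learning objective from this bound, and we take it as their main theorem.

In this work, we obtain the bound from a deterministic inequality about a single step. We test the optimality condition of the projection at two points, the optimal policy and the previous policy, and compare the results.

The theorem is false as printed, even for exact gradients, so what we prove is a corrected statement. The distribution mismatch must be measured in $\ell_2$ instead of $\ell_\infty$, and the linear bias term needs an extra factor for very large steps. Counterexamples show that neither change can be omitted. We keep the full range of step sizes, add no assumption on the MDP or the estimator, and improve the leading constant.

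We also examine the $T^{-1/2}$ rate announced in [17]. Low value equivalence regret does not imply it, and the same example refutes their natural gradient bound. For finite MDPs with bounded mismatch, we prove this rate from an $O(\sqrt T)$ bound on the accumulated bias itself.

The proof in [17] follows the gradient mapping approach of [7], which remains in use [4]. It splits the gradient into three terms, bounds the step lengths, and compares each step with a fictitious exact step. It then imports two lemmas from [2] to pass from the gradient mapping to the optimality gap. Our proof needs no split, fictitious step or gradient mapping, and imports neither lemma.

The closest earlier arguments are those of Xiao [15, Section 3] and of Xu, Jin and Yang [16, Theorem 2]. Xiao, building on Nesterov [11], proves a one-step inequality like ours for exact gradients. Xu, Jin and Yang bound the same stationarity residual as we do, with inexact gradients. They allow nonconvex regularizers, but require $\eta<1/(2L)$ and a separate estimate of the sum of squared step lengths. Our ingredients are known: the performance difference identity [8], its use for gradient domination [2, 3], and a completion of the square familiar from unconstrained optimization [9]. The simplification comes from subtracting the normal vector of the projection before completing the square. The gap and the ascent are then controlled by the same two norms.

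## 2 Policy Gradient Convergence Rates

### 2.1 Finite MDPs

Consider a finite MDP with discount $\gamma\in(0,1)$ and initial distribution $\zeta$. A policy is a point $\pi=(\pi_s)_s$ of $\Pi=\Delta(\mathcal A)^{|\mathcal S|}$. Its return is $J(\pi)=\mathbb E_{s_0\sim\zeta}[V^\pi(s_0)]$, and its state distribution is $d^\pi(s)=(1-\gamma)\sum_{h\ge0}\gamma^h\Pr^\pi(s_h=s)$. By the policy gradient theorem [13], the block of the gradient at state $s$ is

$$\nabla_sJ(\pi)=\frac{d^\pi(s)}{1-\gamma}\,Q^\pi(s,\cdot).$$

Unmarked norms are Euclidean. For an optimal policy $\pi^*$, write

$$\delta(\pi)=J(\pi^*)-J(\pi),\qquad \kappa(\pi)=\left\|\frac{d^{\pi^*}}{d^\pi}\right\|_2,\qquad W=\max_{\pi\in\Pi}\delta(\pi).$$

We set $0/0=0$, and $\delta/\kappa=0$ when $\kappa=\infty$. Since both distributions have mass one, $\kappa\ge1$.

**Assumption 1.** *$\nabla J$ is $L$-Lipschitz on $\Pi$, with $L>0$.*

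This follows from Assumption 1 of [17] by averaging over $\zeta$. The algorithm is

$$\pi_{t+1}=P_\Pi(\pi_t+\eta\hat g_t),$$

where $P_\Pi$ is the Euclidean projection and $\hat g_t$ is any square-integrable estimator. Let $\mathbb E_t$ denote expectation given the history before $\hat g_t$ is drawn. The bias and variance are

$$b_t=\|\nabla J(\pi_t)-\mathbb E_t\hat g_t\|,\qquad v_t=\mathbb E_t\|\hat g_t-\mathbb E_t\hat g_t\|^2.$$

As in [17], let $c=(\eta-L\eta^2)^{-1}$. This is undefined at $\eta=1/L$, so the admissible steps are $0<\eta<1/L$.

**Lemma 1.** *Let $0<\eta<1/L$. For every $\pi\in\Pi$ and every vector $\hat g$, the policy $\pi^+=P_\Pi(\pi+\eta\hat g)$ satisfies*

$$\left(\frac{\delta(\pi^+)}{\kappa(\pi^+)}\right)^2\le4c\left(J(\pi^+)-J(\pi)+\frac\eta2\|\hat g-\nabla J(\pi)\|^2\right).$$

*Proof.* See Section 4.1. □

Summing Lemma 1 already gives a convergence bound in terms of $b_t^2+v_t$. To express it in the form used in [17], define

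$$R_T(m)=\sum_{t=1}^T\mathbb E\left[c\left(mb_t+\frac\eta2v_t\right)+b_t^2+v_t\right]+c\,\mathbb E[J(\pi_T)-J(\pi_1)].$$

**Theorem 1.** *Let $0<\eta<1/L$ and $T\ge2$. Set $m=1$ if $\eta\le\max\{1/(2L),\,2/W\}$, and $m=\eta W/2$ otherwise. Then*

$$\min_{t\in[T]}\mathbb E\left[\frac{J(\pi^*)-J(\pi_t)}{\|d^{\pi^*}/d^{\pi_t}\|_2}\right]\le\frac{2}{\sqrt{T-1}}\,R_T(m)^{1/2}\le\frac4{\sqrt T}\,R_T(m)^{1/2}.\tag{1}$$

*Proof.* See Section 4.2. □

If $W\le2L$, then $m=1$ for every admissible step. This covers rewards in $[0,1]$ with the standard constant $L=2\gamma|\mathcal A|/(1-\gamma)^3$ of [2], whenever $|\mathcal A|\ge2$ and $\gamma\ge1/8$.

### 2.2 Necessity of the Corrections

The statement printed in [17] is

$$\min_{t\in[T]}J(\pi^*)-J(\pi_t)\le\left\|\frac{d^{\pi^*}}{d^{\pi_t}}\right\|_\infty\frac4{\sqrt T}\,R_T(1)^{1/2}.\tag{2}$$

Its left side is random and its right side has a free index $t$. For this reason, (1) takes an expectation and keeps the mismatch inside the minimum. Any deterministic upper bound on the mismatch can be moved back to the right side. The remaining differences are accounted for by the following result.

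**Proposition 1.**

*(a) Inequality (2) fails for exact gradients. It still fails if $4$ is replaced by any absolute constant and $\ell_\infty$ by any $\ell_p$ with $p>2$.*

*(b) For some admissible step, $R_T(1)<0$. Hence $m$ cannot always be taken to be $1$.*

*(c) Inequality (2) fails at $T=1$, whichever norm is used.*

*Proof.* See Section 4.3. □

The failure in (a) arises because [17] applies a bound for unit directions to a difference of policies, whose length can reach $\sqrt{2|\mathcal S|}$. The failure in (b) arises because their Eq. (13) bounds the length of a step by one. Since $\|\cdot\|_2\le\sqrt{|\mathcal S|}\,\|\cdot\|_\infty$, Theorem 1 also implies the $\ell_\infty$ version with the factor $\sqrt{|\mathcal S|}$ restored.

## 3 Convergence Along the Policy Improvement Path

The model learner of [17] minimizes the sum of the losses $\|\mathcal T^H_{\pi_t}\hat V-\hat{\mathcal T}^H_{\pi_t}\hat V\|$. Here $\hat V$ is a critic, and $\mathcal T_\pi$ and $\hat{\mathcal T}_\pi$ are the Bellman operators of the environment and the model. These losses do not control the bias.

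**Proposition 2.** *There are a one-state MDP and a model for which, with an exact critic, every loss is zero, yet projected and natural policy gradient both keep a constant positive gap. In this example, Proposition 2 and Theorem 2 of [17] fail.*

*Proof.* See Section 4.4. □

We therefore treat the accumulated bias as an input. Model losses aimed directly at the gradient error are studied in [1]. Even when $\sum_tb_t$ has order $\sqrt T$, bounds of the form (1) give at best $T^{-1/4}$, and they do not vanish under constant variance. A separate argument recovers the announced rate.

Let $K=\sup_{\pi,\pi'}\|d^{\pi'}/d^\pi\|_2$, which is at most $((1-\gamma)\min_s\zeta(s))^{-1}$. Excluding the trivial case $W=0$, let $\Gamma$ be the smallest positive value of $\delta$ on deterministic policies.

**Theorem 2.** *If $K<\infty$, then for every $\eta>0$,*

$$\frac1T\sum_{t=1}^T\mathbb E[\delta(\pi_t)]\le\left(2+\frac{64K^2L}{\Gamma}\right)\left(\frac{W}{2L\eta T}+\frac1T\sum_{t=1}^T\mathbb E\left[\sqrt{\frac WL}\,b_t+\frac\eta2\|\hat g_t\|^2\right]\right).$$

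*In particular, if $\mathbb E\|\hat g_t\|^2$ is uniformly bounded and $\sum_t\mathbb E[b_t]=O(\sqrt T)$, then $\eta=T^{-1/2}$ gives an average gap of $O(T^{-1/2})$.*

*Proof.* See Section 4.5. □

The proof uses the Moreau envelope argument of Davis and Drusvyatskiy [5, Theorem 2.1]. The constant depends on the MDP through $\Gamma$. A related gap is used in [10] to prove finite termination with exact gradients. Rates that need no such gap are obtained through hidden convexity in [6, 14].

## 4 Proofs

### 4.1 Proof of Lemma 1

We first recall the performance difference identity [8]. Telescoping $V^\pi$ along a trajectory of $\pi'$ gives

$$\begin{aligned}
J(\pi')-J(\pi)&=\mathbb E_{\pi'}\sum_{h\ge0}\gamma^h\big(r(s_h,a_h)+\gamma V^\pi(s_{h+1})-V^\pi(s_h)\big)\\
&=\sum_s\frac{d^{\pi'}(s)}{1-\gamma}\langle Q^\pi(s,\cdot),\pi'_s-\pi_s\rangle
=\sum_s\frac{d^{\pi'}(s)}{d^\pi(s)}\langle\nabla_sJ(\pi),\pi'_s-\pi_s\rangle,
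\end{aligned}\tag{3}$$

where the last equality holds whenever the ratios are finite.

*Proof.* We may assume $\kappa(\pi^+)<\infty$. Put

$$\beta=\frac{\pi^+-\pi}{\eta},\qquad n=\hat g-\beta,\qquad w=\nabla J(\pi)-n.$$

The projection acts on each state separately, and its optimality condition reads

$$\langle n_s,\,q-\pi^+_s\rangle\le0\qquad\text{for all }s\in\mathcal S,\ q\in\Delta(\mathcal A).\tag{4}$$

Take $q=\pi^*_s$. By (3), Cauchy–Schwarz and $\|\pi^*_s-\pi^+_s\|\le\sqrt2$,

$$\delta(\pi^+)\le\sum_s\frac{d^{\pi^*}(s)}{d^{\pi^+}(s)}\langle\nabla_sJ(\pi^+)-n_s,\,\pi^*_s-\pi^+_s\rangle\le\sqrt2\,\kappa(\pi^+)\,\|\nabla J(\pi^+)-n\|.\tag{5}$$

Take $q=\pi_s$. Then $\langle n,\beta\rangle\ge0$, so smoothness gives $J(\pi^+)-J(\pi)\ge\eta\langle w,\beta\rangle-\frac{L\eta^2}2\|\beta\|^2$. Since $\hat g-\nabla J(\pi)=\beta-w$, adding $\frac\eta2\|\beta-w\|^2$ cancels the inner product:

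$$J(\pi^+)-J(\pi)+\frac\eta2\|\hat g-\nabla J(\pi)\|^2\ge\frac\eta2\Big(\|w\|^2+(1-L\eta)\|\beta\|^2\Big).\tag{6}$$

Finally, by smoothness and convexity of the square with weights $1-L\eta$ and $L\eta$,

$$\|\nabla J(\pi^+)-n\|^2\le\big(\|w\|+L\eta\|\beta\|\big)^2\le\frac{\|w\|^2}{1-L\eta}+L\eta\|\beta\|^2.$$

As $L\eta<1$, this is at most $2c$ times the right side of (6). Squaring (5) completes the proof. □

### 4.2 Proof of Theorem 1

*Proof.* We claim that

$$\frac14\,\mathbb E_t\left[\left(\frac{\delta(\pi_{t+1})}{\kappa(\pi_{t+1})}\right)^2\right]\le c\left(\mathbb E_t[J(\pi_{t+1})-J(\pi_t)]+mb_t+\frac\eta2v_t\right)+b_t^2.\tag{7}$$

If $b_t>W$, the left side is at most $W^2\le b_t^2$ and the coefficient of $c$ is nonnegative, so (7) holds.

If $b_t\le W$, the choice of $m$ gives $c\eta\le2$ or $\eta b_t/2\le m$. Either way, $c\eta b_t^2/2\le cmb_t+b_t^2$. Then (7) follows from Lemma 1 and $\mathbb E_t\|\hat g_t-\nabla J(\pi_t)\|^2=b_t^2+v_t$.

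Taking expectations in (7) and summing over $t=1,\dots,T-1$ yields

$$\sum_{t=2}^T\mathbb E\left[\left(\frac{\delta(\pi_t)}{\kappa(\pi_t)}\right)^2\right]\le4R_T(m).$$

Apply Jensen's inequality to the smallest term, and use $T-1\ge T/2$. □

### 4.3 Proof of Proposition 1

*Proof.* Let $\zeta$ be uniform on $N$ states. In each of them, action 1 pays $1$, action 2 pays $0$, and both lead to an absorbing state with zero reward. Then $J(\pi)=\frac1N\sum_{s\le N}\pi(1|s)$, and $\nabla_sJ=(1/N,0)$ for $s\le N$. All values are linear in $\pi$, so every $L>0$ is a valid smoothness constant. The distribution $d^\pi$ does not depend on $\pi$, so $\|d^{\pi^*}/d^\pi\|_p=(N+1)^{1/p}$. Let $\pi_1$ be uniform, so that $\delta(\pi_1)=1/2$.

(a) Take any $L\ge1$, $\eta=1/(2L)$, exact gradients and $2\le T\le N$. Then $c=4L$, and each step raises $J$ by $1/(4LN)$. Thus $\delta(\pi_t)>1/4$ for all $t\le T$, while $R_T(1)=(T-1)/N$. With constant $C$ and norm $\ell_p$, the right side of (2) is less than $C(N+1)^{1/p}/\sqrt N$. This tends to zero when $p>2$. For (2) itself, $N=256$ suffices.

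(b) Take $N=\eta=256$, $L\eta=255/256$, $T=2$ and $\hat g_t=-\nabla J$. Then $c=1$, $b_t=1/8$ and $v_t=0$. In each initial state, the first step projects $(-\frac12,\frac12)$ to $(0,1)$, so $J(\pi_2)-J(\pi_1)=-1/2$. Hence $R_2(1)=2(\frac18+\frac1{64})-\frac12<0$.

(c) With exact gradients, $R_1(1)=0<\delta(\pi_1)$. □

### 4.4 Proof of Proposition 2

*Proof.* Take one state and two actions with rewards $1$ and $0$. Let the model pay $1/2$ for both actions, and start from the uniform policy $\pi$. Then $\hat{\mathcal T}_\pi=\mathcal T_\pi$, so the loss is zero for every $H$.

The model gives both actions the same value. Under direct parameterization its exact gradient is therefore a multiple of $(1,1)$, which the projection removes. Under the parameterization $\pi_\theta(1)=1/(1+e^{-\theta})$, its gradient and natural gradient are zero. In both cases the policy never moves, every loss is zero, and the gap stays at $1/(2(1-\gamma))$.

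In the second case, $J$ and $\log\pi_\theta$ are smooth, $v_t=0$ and $b_t=1/(4(1-\gamma))$. Proposition 2 of [17] bounds $b_t$ by multiples of the model loss and the critic error, both of which vanish. Theorem 2 of [17] bounds the gap by $O(1/(\eta T)+\eta)$, which tends to zero for $\eta=T^{-1/2}$. □

### 4.5 Proof of Theorem 2

*Proof.* For $x\in\Pi$, define

$$M(x)=\max_{y\in\Pi}\big\{J(y)-L\|y-x\|^2\big\}.$$

The objective is strongly concave, so the maximizer $y$ is unique and continuous in $x$. Put $u=J(y)-J(x)$. Since $M(x)\ge J(x)$,

$$L\|y-x\|^2\le u\le W.\tag{8}$$

By optimality, $n=\nabla J(y)-2L(y-x)$ satisfies (4) with $y$ in place of $\pi^+$. The computation (5) gives $\delta(y)\le2\sqrt2KL\|y-x\|$.

Suppose $\delta(y)>0$. Restrict the actions at each state $s$ to the support of $y_s$. In a finite discounted MDP the return is minimized by a deterministic policy [12], so let $\sigma$ be such a minimizer for the restricted MDP. Then $\delta(\sigma)\ge\delta(y)>0$, and hence also $\delta(\sigma)\ge\Gamma$.

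By (4), every action in the support of $y_s$ maximizes $n_s$, so $\langle n_s,\sigma_s-y_s\rangle=0$. Identity (3) and Cauchy–Schwarz now give $J(y)-J(\sigma)\le2\sqrt2KL\|y-x\|$. Adding the bound on $\delta(y)$ and using (8),

$$\Gamma\,\delta(y)\le\delta(\sigma)^2\le32K^2L^2\|y-x\|^2\le32K^2Lu.$$

The outer inequality also holds when $\delta(y)=0$. Smoothness and (8) give $\langle\nabla J(x),y-x\rangle\ge u-\frac L2\|y-x\|^2\ge u/2$. Therefore

$$\delta(x)=\delta(y)+u\le\left(2+\frac{64K^2L}\Gamma\right)\langle\nabla J(x),y-x\rangle.\tag{9}$$

Let $y_t$ be the maximizer for $x=\pi_t$. Since the projection is nonexpansive,

$$M(\pi_{t+1})\ge J(y_t)-L\|y_t-\pi_t-\eta\hat g_t\|^2=M(\pi_t)+2L\eta\langle\hat g_t,y_t-\pi_t\rangle-L\eta^2\|\hat g_t\|^2.$$

The point $y_t$ is determined by $\pi_t$, and $\|y_t-\pi_t\|\le\sqrt{W/L}$ by (8). Taking conditional expectations,

$$\langle\nabla J(\pi_t),y_t-\pi_t\rangle\le\frac{\mathbb E_t[M(\pi_{t+1})]-M(\pi_t)}{2L\eta}+\sqrt{\frac WL}\,b_t+\frac\eta2\,\mathbb E_t\|\hat g_t\|^2.$$

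Insert this into (9), take expectations and sum over $t$. The increments of $M$ total at most $W$, because $\min J\le M\le\max J$ on $\Pi$. □
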